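# Greedy Tree Boosting Provably Fits Noise Before Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares over ensembles of shallow trees with bounded total leaf weight converges at the dimension-free rate $n^{-2/3}$, up to logarithms. Ki and Guntuboyina asked whether the greedy boosting algorithm used in practice inherits this rate. We show that, for regression with bounded responses, it does not. For every depth $s\ge2$ and dimension $d\ge s$, full-batch boosting has worst-case risk $\Omega(n^{-1/2})$, whatever the learning rates, the $\ell_1$ penalty and the stopping time. In the hard instances, the signal is a single two-variable XOR, and the noise is confined to small pockets at the edges of the feature space. Training has two phases. In the first, every split is spent on the pockets and the XOR is not learned. The second begins only after a pocket has been overfitted, and the resulting error never disappears. Row subsampling makes the worst case worse: over any polynomial number of rounds the risk is $\Omega(1/\log n)$, and on one fixed distribution with exponential tails it does not tend to zero. In contrast, we prove that least squares attains the rate $n^{-2/3+o(1)}$ under every covariate distribution.

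## 1 Introduction

Gradient boosted trees [11, 15, 16] are a standard tool for prediction on tabular data. Each round fits a shallow tree to the current residuals. The tree is grown *greedily*: each node takes the cut that helps most immediately, without regard to the cuts that could follow it.

Statistical theory usually replaces this procedure by an exact optimizer. Ki and Guntuboyina [17] identified the function class behind the XGBoost objective. They proved that least squares over this class has risk $n^{-2/3}\,\mathrm{polylog}(n)$, which is nearly minimax optimal. They left open whether the greedy algorithm achieves the same rate, and called this an important open problem.

A single greedy cut cannot see a pure interaction such as XOR, but this does not answer the question. With continuous features, sampling fluctuations give cuts through the XOR a small positive gain, and one such cut exposes the interaction to the next level of the tree. Since boosting may run for arbitrarily many rounds, what matters is how much damage is done before that cut is made.

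In this paper, we show that the damage can be polynomially larger than the minimax risk, and that later rounds cannot repair it.

> Our **main contributions** are as follows.
>
> - Full-batch greedy boosting has worst-case risk $\Omega(n^{-1/2})$ at all iterations simultaneously (Theorem 3.1). This answers the question negatively for regression with bounded responses. For small penalties and $d=2$, the hard covariate distribution has a bounded density.
> - With row subsampling, the worst-case risk is $\Omega(1/\log n)$ for any polynomial number of rounds. With unbounded noise, no polynomial number of rounds gives consistency (Theorem 5.1).
> - Least squares has risk $n^{-2/3+o(1)}$ with no assumption on the covariates (Proposition 3.2). The gap is therefore due to the algorithm.

**Novelty of techniques.** We do not follow the boosting trajectory. Instead, we prove one deterministic inequality about the first tree that cuts through the signal region (Lemma A.2). It holds for arbitrary residuals in the noise pockets, and it shows that this tree can be grown only if some pocket has been flattened. For full batches, we convert flatness into a decrease of the training loss. This loss is monotone, so the decrease controls every later iterate. For random batches, the same inequality requires many independent coincidences in a single round.

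**Notation.** We write $\|\cdot\|$ for the $L^2$ norm under the covariate distribution. Asymptotic notation refers to $n\to\infty$. The constants $c,C>0$ do not depend on $n$ and may change between occurrences. All boxes and half-spaces are axis-parallel.

### 1.1 Related Work

**Statistical theory of boosting.** Classical guarantees concern linear base learners [9], or assume that each round optimizes exactly or approximately over the base class [1, 2, 4, 24]. Another line of work replaces the greedy choice of cut by a randomized one [12]. Klusowski and Siegel [18] determine the approximation rate of matching pursuit over worst-case dictionaries. Our bounds concern statistical risk with greedily grown trees.

**Estimation under bounded variation.** Rates of order $n^{-2/3}$ for functions of bounded Hardy–Krause or sectional variation were proved in [6, 13], and connected to XGBoost in [17]. Proposition 3.2 obtains this exponent for arbitrary covariate distributions. It combines known discrepancy bounds for boxes [3, 22] with the entropy theorem of [21].

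**Failure of greedy splitting.** The difficulty of pure interactions for trees and forests is studied in [7, 23]. The preference of noise-driven splits for the ends of a coordinate goes back to [8]; see also [10]. The closest construction is due to Biau, Devroye and Lugosi [5], who place a checkerboard between striped regions that attract every population-level cut of a forest. We borrow their idea of guarding a checkerboard with decoys. Our decoys consist of label noise, our cuts are empirical, and in Theorem 3.1 the bound persists after the decoys are exhausted. The convexity step in Lemma A.2 is a form of the boundary-point argument of [14].

## 2 Setting

### 2.1 Data

Fix $2\le s\le d$. Let $\mathcal F$ consist of the functions
$$f=\int \mathbf 1_R\,d\pi(R),$$
where $R$ ranges over intersections of at most $s$ half-spaces in $\mathbb R^d$, and $\pi$ is a signed measure of total variation at most one. These are the ensembles of depth-$s$ trees with unit total leaf weight. Up to normalization and the treatment of constants, this is the class studied in [17].

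Let $\mathcal P$ be the set of laws of $(X,Y)\in\mathbb R^d\times[-1,1]$ whose regression function $m(x)=\mathbb E[Y\mid X=x]$ lies in $\mathcal F$. We observe $n$ independent samples $(X_i,Y_i)$. The risk of a predictor $f$ is $\|f-m\|^2$.

### 2.2 Model and Training

We analyze exact greedy boosting for the squared loss, with leaf penalty
$$\mathrm{pen}(u)=\lambda u^2+2\alpha|u|,\qquad \alpha,\lambda\ge0.$$
Friedman's algorithm has $\alpha=\lambda=0$. The default penalties of XGBoost are $\alpha=0$ and $\lambda=1$.

The initial predictor $f_0$ is either zero or the sample mean. Round $t$ uses a batch of samples with residuals $r_i=Y_i-f_t(X_i)$. For a subset $S$ of the batch, let $N(S)$ be its size and $R(S)$ its residual sum, and define
$$\mathrm{score}(S)=\max_u\big\{2uR(S)-N(S)u^2-\mathrm{pen}(u)\big\}=\frac{(|R(S)|-\alpha)_+^2}{N(S)+\lambda}.\tag{1}$$
The empty set has score zero.

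A tree $g_t$ of depth at most $s$ is grown from the root. The candidate cuts at a node lie midway between consecutive distinct values of a coordinate among the node's samples. The algorithm selects a cut that maximizes the sum of the two children's scores, breaking ties arbitrarily. It splits the node if this sum exceeds the node's own score. Each leaf receives the maximizing value $u$ in (1), and
$$f_{t+1}=f_t+\nu_tg_t,\qquad \nu_t\in(0,1].$$
Until Section 5, every batch is the full sample.

### 2.3 Hard Distributions

All of our hard instances have the regression function
$$m(x)=a\,h(x_1)h(x_2),\qquad h=\mathbf 1_{[3,4)}-\mathbf 1_{[2,3)}.$$
This is a combination of nine quadrant indicators with total weight $16a$, so $m\in\mathcal F$ for $a\le1/16$.

The covariates lie in a *core* and $s$ *pockets*. The core consists of three cubes of equal probability, each carrying the uniform distribution:

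- the *lower buffer* $[0,1]^d$;
- the *signal cube* $[2,4)^d$;
- the *upper buffer* $[3s+6,3s+7]^d$.

On the core we set $Y=m(X)$, so the labels vanish on both buffers.

For $j\le s$, pocket $j$ lies along the segment $\{p_j(z):z\in[0,1]\}$. The point $p_j(z)$ has $j$-th coordinate $z-3$ and all other coordinates $z+3j+3$. Pocket $j$ is therefore at the low end of coordinate $j$, and between the buffers in every other coordinate. Its labels are symmetric noise, and its probability is at most
$$\eta=10^{-4}s^{-2}.$$
The instances differ only in $a$ and in the distribution within the pockets.

At a node containing the whole core, a *pocket cut* is a cut along a coordinate $j\le s$ whose lower child contains only samples from pocket $j$. Provided the batch meets the lower buffer, the threshold of such a cut is negative, so the whole core passes to the upper child. A tree *breaches* the core if it makes any other cut at a node containing the whole core.

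Let $\tau\le\infty$ be the first round whose tree breaches. For $t\le\tau$, the predictor $f_t$ is constant on the core. The signal cube has probability at least $1/4$, so
$$\|f_t-m\|^2\ge a^2/4\qquad\text{for all }t\le\tau.\tag{2}$$

## 3 Main Result

**Theorem 3.1.** *Fix $2\le s\le d$ and $\delta\in(0,1)$. There is $c>0$ such that the following holds for all large $n$. For every $\alpha\ge0$ and $0\le\lambda\le cn$, there is $P\in\mathcal P$ such that, with probability at least $1-\delta$, full-batch boosting satisfies*
$$\inf_{t\ge0}\|f_t-m\|^2\ge \frac{c}{\sqrt n}$$
*for all sequences of learning rates simultaneously.*

*If $\alpha\le1/100$ and $\lambda\le\sqrt n$, then $P$ can be chosen so that $X$ has a density. For $d=2$, this density and its support are bounded by absolute constants.*

The theorem is proved in Appendix C. The next result, proved in Appendix E, shows that the class $\mathcal P$ does admit the faster rate.

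**Proposition 3.2.** *Let $\hat f$ be a least-squares estimator over $\mathcal F$. For every $\epsilon>0$,*
$$\sup_{P\in\mathcal P}\mathbb E\|\hat f-m\|^2\le C_{d,\epsilon}\,n^{-2/3+\epsilon}.$$

**Remark 3.3.** The stopping time and learning rates in Theorem 3.1 may depend on the data, or even on $P$. Early stopping by validation therefore cannot close the gap of $n^{1/6-o(1)}$.

**Remark 3.4.** The noise in our instances is bounded, but its variance depends on $x$, and the proof uses this. We do not determine the worst-case rate when the noise must be independent of $X$.

The proof divides training into two phases.

- **Phase I** consists of the iterates $t\le\tau$. All cuts are spent on the pockets, and the XOR remains unlearned.
- **Phase II** consists of the later iterates. The XOR may now be learned, but the predictor retains a constant fraction of the noise that can be fitted in the pockets.

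## 4 Proof Sketch

For the sketch, take $\alpha=\lambda=0$. Suppose that each pocket contains about $M$ samples, with independent $\pm1$ labels.

### 4.1 Phase I Proof Sketch

**Why the XOR offers little gain.** The best depth-two tree has score of order $na^2$. Given any single coordinate, however, the labels in the signal cube are independent random signs of size $a$. Their partial sums are $O(a\sqrt n)$. The buffers put order $n$ samples on each side of a cut through the cube, so the XOR contributes only $O(a^2)$ to that cut.

**Why a pocket must be flattened first.** Suppose that the first $k$ residuals of a pocket sum to $Z$. Cutting them off gains about $Z^2/k$. The same residuals contribute only about $Z^2/n$ to a cut between the buffers, so the pockets cannot themselves cause a breach. At the first breach, every available partial sum is therefore $O(a\sqrt M)$. At most $s-1$ cuts precede the breach in its tree, so one of the $s$ pockets is available in full. Taking differences, all residuals in this pocket are $O(a\sqrt M)$. If $a^2$ is a small multiple of $1/M$, the pocket has been nearly interpolated.

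### 4.2 Phase II Proof Sketch

**Why the overfitting persists.** Interpolating one pocket lowers the total training loss by $\Omega(M)$, and that loss never increases. If $na^2$ is a small multiple of $M$, then fitting the signal cannot account for this decrease. Every later iterate must therefore fit a constant fraction of the pocket noise.

**Why the rate is $n^{-1/2}$.** The risk is $\Omega(a^2)$ in Phase I and $\Omega(M/n)$ in Phase II. Both constraints on $a$ can be met with $M\asymp\sqrt n$ and $a^2\asymp n^{-1/2}$.

## 5 The Subsampled Case: Does Randomization Help?

Stochastic gradient boosting [16] draws a fresh batch in every round. We allow either independent inclusion with probability $q$, or a uniformly random subset of size $\lfloor qn\rfloor$. One might expect this randomness to help the algorithm find interactions. It can instead prevent the algorithm from ever reaching them.

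**Theorem 5.1.** *Fix $2\le s\le d$, $q,\epsilon\in(0,1)$ and $A>0$. Run subsampled boosting with $\alpha^2+\lambda\le n^{1-\epsilon}$. The penalties and learning rates may depend on the data and on earlier rounds.*

1. *There are $c>0$ and $P_n\in\mathcal P$ such that, with probability tending to one,*
$$\min_{t\le n^A}\|f_t-m\|^2\ge \frac c{\log n}.$$
2. *There is a distribution depending only on $s$ and $d$, with $m\in\mathcal F$ and $\mathbb E e^{|Y|/2}<\infty$, such that, with probability tending to one,*
$$\min_{t\le n^A}\|f_t-m\|^2\ge 2^{-10}.$$

Here each pocket consists of atoms with geometrically decreasing probabilities. No tree can fit the variation of the labels within an atom. Every new batch therefore gives each atom a new random residual sum, however well its mean has been fitted. A breach requires order $\log n$ independent sums to be small at once, and this does not happen within $n^A$ rounds. The proof is in Appendix D.

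## 6 Discussion

Least squares over tree ensembles and greedy boosting have different worst-case rates. Before the first cut through it, an interaction of amplitude $a$ offers a gain of only order $a^2$, although fitting it would reduce the loss by order $na^2$. Noise that offers a slightly larger immediate gain takes priority.

Our results do not determine the exact worst-case rate of full-batch boosting. They also leave open the case $s=1$, where the greedy tree is optimal. Appendix F lists further limitations.

# Appendix

## A Split Analysis

In this section, we prove the deterministic inequality used in all of our lower bounds.

Fix a batch. A *segment* of pocket $j$ is the set of its batch samples whose $j$-th coordinate lies in a given interval. A *prefix* is a segment defined by an interval $(-\infty,z]$. We write $\overline S$ for the smallest prefix containing a segment $S$.

**Definition A.1.** Let $n_0>0$, $\kappa\ge1$ and $w\ge0$, and put $\bar N=n_0/(200s^2\kappa^2)$. The batch is *$(n_0,\kappa,w)$-regular* if the following hold.

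1. Each buffer contains at least $n_0$ batch samples.
2. Each pocket contains at most $\bar N-\lambda$ batch samples, and every half-space meets these samples in a disjoint union of at most $\kappa$ segments.
3. For every half-space $H$, the labels of the batch samples lying in both $H$ and the signal cube have sum at most $w\sqrt{n_0}$ in absolute value.

**Lemma A.2.** *Suppose that the batch is $(n_0,\kappa,w)$-regular and that the current predictor equals a constant $-\beta$ on the core. If the tree breaches the core, then there is a pocket in which every segment $S$ satisfies*
$$|R(S)-\beta N(S)|\le 5\alpha+12w\sqrt{N(\overline S)+\lambda}.$$

*Proof.* Write $Z(S)=R(S)-\beta N(S)$. A buffer sample contributes zero to $Z$, and a sample in the signal cube contributes its label.

*Recentering the score.* Substituting $u=\beta+v$ in (1) gives
$$\mathrm{score}(S)=\beta^2N(S)+2\beta Z(S)-\mathrm{pen}(\beta)+G(S),$$
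where
$$G(S)=\max_v\big\{2vZ(S)-N(S)v^2-\mathrm{pen}(\beta+v)+\mathrm{pen}(\beta)\big\}.$$
Since $N$ and $Z$ are additive, the selected cut maximizes $G(S_1)+G(S_2)$, where $S_1,S_2$ are the children.

Taking $v=0$ shows that $G\ge0$, and $G(\varnothing)=\mathrm{pen}(\beta)$. Let $\zeta=\lambda|\beta|+\alpha$. We have $|\mathrm{pen}(\beta+v)-\mathrm{pen}(\beta)-\lambda v^2|\le2\zeta|v|$. Hence, for nonempty $S$,
$$\frac{(|Z(S)|-\zeta)_+^2}{N(S)+\lambda}\le G(S)\le\frac{(|Z(S)|+\zeta)^2}{N(S)+\lambda}.\tag{3}$$

Consider the first node at which the tree breaches, and let $Q$ be the value of $G(S_1)+G(S_2)$ for its cut. Because the node is split, $Q$ is also at least the value of the trivial partition with one empty part. Thus $Q\ge\mathrm{pen}(\beta)\ge\lambda\beta^2$, and so
$$\zeta\le\alpha+\sqrt{\lambda Q}.\tag{4}$$

*Bounding the pocket sums.* All earlier cuts on the path to this node are pocket cuts. The node therefore contains each pocket with a possibly empty prefix removed.

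Any nonempty initial part $S$ of what remains of pocket $j$ can be cut off along coordinate $j$. Hence $G(S)\le Q$. By (3) and (4),
$$|Z(S)|\le\alpha+2\sqrt{Q(N(S)+\lambda)}.$$
Every segment $S$ contained in the node is a difference of two such initial parts, one of which may be empty. Consequently,
$$|Z(S)|\le2\alpha+4\sqrt{Q(N(\overline S)+\lambda)}.\tag{5}$$

*Reduction to a central cut.* Call a cut *central* if one child contains all lower-buffer samples and the other contains all upper-buffer samples. We claim that some central cut has value $Q$.

If the selected cut is not central, then it divides the samples of one buffer. Suppose that this is the lower buffer, and that it has $K$ samples. The lower child consists of $k_*$ buffer samples, where $0<k_*<K$, together with any remaining samples of the pocket at the low end of the cut's coordinate.

Let $Q(k)$ be the value obtained by putting $k$ buffer samples in the lower child instead. The children's $Z$-values do not depend on $k$, and their sizes are affine in $k$. By the definition of $G$ as a maximum, $Q(k)$ is convex. The case $k=0$ is a candidate cut or the trivial partition, so $Q(0)\le Q=Q(k_*)$. Convexity gives $Q(K)\ge Q$. Since $k=K$ is a central candidate cut, equality holds. The upper buffer is treated in the same way, with no pocket at its outer end.

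*Bounding $Q$.* Each child $S$ of this central cut has at least $n_0$ samples. By regularity, (4) and (5),
$$|Z(S)|+\zeta\le w\sqrt{n_0}+3s\kappa\alpha+5s\kappa\sqrt{Q\bar N}.$$
The upper bound in (3) and the definition of $\bar N$ now give
$$\sqrt Q\le\sqrt2\Big(w+\frac{3s\kappa\alpha}{\sqrt{n_0}}\Big)+\frac12\sqrt Q.$$
Hence $\sqrt Q\le3w+9s\kappa\alpha/\sqrt{n_0}$. Substituting this in (5), and using $N(\overline S)+\lambda\le\bar N$ in the term involving $\alpha$, gives the stated bound for every segment contained in the node.

Finally, the node has at most $s-1$ ancestors, and each of their cuts affects only one pocket. Some pocket is therefore contained in the node in full. ∎

## B Phase I Analysis

In this section, every batch is the full sample. The *loss* of a set of samples is the sum of its squared residuals. We first verify the regularity conditions that concern the core.

**Lemma B.1.** *Let $n_0=n/4$ and $w=4a\sqrt{d/\delta}$. Conditions 1 and 3 of Definition A.1 hold with probability at least $1-\delta/2-o(1)$.*

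*Proof.* Each buffer has probability at least $0.33$, which gives condition 1.

Fix a coordinate. Condition on which samples lie in the signal cube and on their values in this coordinate. Their labels are then independent and uniform on $\{-a,a\}$. By Kolmogorov's maximal inequality, the probability that some partial sum in increasing order exceeds $w\sqrt{n_0}$ in absolute value is at most
$$\frac{na^2}{w^2n_0}=\frac{\delta}{4d}.$$
The same holds in decreasing order. A union bound over these $2d$ orderings proves condition 3. ∎

Next, we show that fitting one pocket forces a comparable decrease of the total loss. In particular, the decrease cannot be offset by increases elsewhere.

**Lemma B.2.** *The total loss is nonincreasing in $t$. If the sample is regular, then in each round $t<\tau$, the decrease in the loss of any one pocket is at most three times the decrease in total loss.*

*Proof.* Consider a leaf with size $N$, residual sum $R$ and value $u$. By (1), its score is $(N+\lambda)u^2$, and $uR=\alpha|u|+(N+\lambda)u^2$. Its loss decreases by
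$$2\nu_tuR-\nu_t^2Nu^2\ge\nu_t\big((N+\lambda)u^2+2\alpha|u|\big)\ge0.\tag{6}$$
This proves the first statement.

Now let $t<\tau$. Let $D$ be the decrease in total loss, $\Sigma$ the sum of the leaf scores, and $u$ the value of the leaf containing the core. Then
$$D\ge\nu_t(\Sigma+2\alpha|u|)\qquad\text{and}\qquad n_0u^2\le\Sigma.$$

Splitting only increases the total score, so $\Sigma$ is at least the score sum of any candidate cut at the root. This also holds if the root is not split. Every prefix $S$ of a pocket therefore satisfies $|R(S)|\le\alpha+\sqrt{\bar N\Sigma}$.

The part of a given pocket in the core leaf is a difference of two prefixes. Its loss consequently decreases by at most
$$2\nu_t|u|\big(2\alpha+2\sqrt{\bar N\Sigma}\big)\le4\nu_t\alpha|u|+4\nu_t\Sigma\sqrt{\bar N/n_0}\le2D.$$
Every other leaf meeting this pocket contains only samples from this pocket. By (6), the total decrease on those leaves is at most $D$. ∎

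## C Phase II Analysis

Throughout this section, put
$$M=\lceil\sqrt n\,\rceil,\qquad a^2=c_0/M,$$
and take $n_0,w$ from Lemma B.1. The constant $c_0=c_0(s,d,\delta)>0$ is chosen sufficiently small. In particular, we require
$$na^2\le M/48,\qquad 12w\sqrt{3M}\le1/20.\tag{7}$$
Pocket labels are uniform on $\{-1,1\}$.

For either initialization, $nf_0^2=O_{\mathbb P}(1)$, and the initial loss is at most $\sum_iY_i^2$. By (2), it suffices to bound the risk when $\tau<\infty$ and $t\ge\tau$. All events used below depend only on the sample.

### C.1 Discrete Pockets

Let pocket $j$ consist of the $M$ atoms $p_j(k/M)$, $0\le k<M$, each with probability $\eta/M$. The expected number of samples at an atom is $\mu=\eta n/M$.

**Proposition C.1.** *For this distribution, the lower bound of Theorem 3.1 holds whenever $\alpha\le\sqrt\mu/100$ and $\lambda\le\eta n$.*

*Proof.* Index all $sM$ atoms by $k$. Let $n_k$ and $y_k$ be the sample count and label sum at atom $k$. With probability tending to one, $n_k\in[\mu/2,2\mu]$ for every $k$.

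Given the counts, the variables $y_k^2/n_k$ are independent, with mean one and variance at most two. With probability tending to one, their sum over each pocket lies in $[0.9M,1.1M]$. Let $E\le1.1sM$ be their sum over all pockets.

We work on these events and on the event of Lemma B.1. The sample is then regular with $\kappa=1$, because $3\eta n\le n/(800s^2)$.

Subtract from the loss the constant sum of squared deviations of the labels from their atom means. Call the result the *reduced loss*. Atom $k$ contributes $R_k^2/n_k$ to it, where $R_k$ is its residual sum. Initially, the total reduced loss is at most $E+na^2\le2sM$. Since $nf_0^2=O_{\mathbb P}(1)$, we may also assume that each pocket initially contributes at least $0.8M$.

Write $f_\tau=-\beta$ on the core. A buffer contributes at least $n_0\beta^2$ to the reduced loss, so $n\beta^2\le8sM$. By Lemma A.2 and (7), every atom of some pocket satisfies, at time $\tau$,
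$$|R_k-\beta n_k|\le5\alpha+12w\sqrt{3\eta n}\le\sqrt\mu/10.$$
The reduced loss of this pocket is therefore at most
$$0.04M+4\eta n\beta^2\le0.05M.$$
It has decreased by at least $3M/4$. By Lemma B.2, the total reduced loss has decreased by at least $M/4$.

For every $t\ge\tau$, monotonicity now gives
$$\sum_k\frac{(y_k-n_kf_t(k))^2}{n_k}\le E+na^2-M/4\le E-M/8,$$
where $f_t(k)$ is the prediction at atom $k$. By the triangle inequality,
$$\Big(\sum_kn_kf_t(k)^2\Big)^{1/2}\ge\sqrt E-\sqrt{E-M/8}\ge\frac{M}{16\sqrt E}.$$
Atom $k$ has probability $\mu/n\ge n_k/(2n)$, and $m$ vanishes there. Hence
$$\|f_t-m\|^2\ge\frac{M}{600sn}.\qquad∎$$

### C.2 Pockets with a Density

For continuous covariates, we must also rule out fitting the noise with spikes of negligible probability. We do so by using small cubes that cannot be crossed by a cut when they contain just one sample.

Let $\theta=1/(96s)$ and $B=\lceil M/\theta\rceil$. Pocket $j$ consists of the *blocks*
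$$p_j(k/B)+[0,\ell]^d,\qquad 0\le k<B,\qquad \ell=\frac1{3B}.$$
Each block carries the uniform distribution and has probability $M/(nB)\in[\theta/(2n),\theta/n]$. When $d=2$, the density on a block is $9MB/n$, which is bounded by an absolute constant.

Call a block, and its sample, *isolated* if the block contains exactly one sample.

**Lemma C.2.** *Every $f_t$ is constant on every isolated block.*

*Proof.* Suppose that a node contains an entire isolated block, and hence its sample. Translate the cut's coordinate so that the block projects onto $[0,\ell]$. No other sample has this coordinate in $(-2\ell,3\ell)$.

If the isolated sample goes to the lower child, then the threshold is the midpoint of a number at least $0$ and a number at least $3\ell$. It therefore exceeds $\ell$. Symmetrically, if the sample goes to the upper child, the threshold is negative. In both cases, one child contains the entire block. By induction from the root, every tree is constant on the block. ∎

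**Proposition C.3.** *For this distribution, the lower bound of Theorem 3.1 holds whenever $\alpha\le1/100$ and $\lambda\le\sqrt n$.*

*Proof.* With probability tending to one, the following hold.

- Each pocket contains between $M/2$ and $2M$ samples.
- No block contains more than $\log n$ samples.
- At most $2s\theta M=M/48$ pocket samples are not isolated.
- The initial predictor satisfies $|f_0|\le1/4$.

The first two statements follow from binomial tail bounds. For the third, the number of pairs of samples sharing a block has mean at most $s\theta M/2$ and variance $O(M)$, so Chebyshev's inequality applies.

We work on these events and on the event of Lemma B.1. The blocks of a pocket are ordered identically in every coordinate. A half-space therefore meets the pocket's samples in one segment of whole blocks, together with part of at most one further block. Thus, for large $n$, the sample is regular with $\kappa=1+\log n$.

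Write $f_\tau=-\beta$ on the core. Monotonicity of the loss gives $n_0\beta^2\le2sM+na^2$, so $\beta=o(1)$. Almost surely, each single pocket sample forms a segment. By Lemma A.2 and (7), all residuals of some pocket satisfy, at time $\tau$,
$$|r_i|\le|\beta|+5\alpha+12w\sqrt{3M}\le1/4.$$
Initially, their absolute values were at least $3/4$. The loss of this pocket has therefore decreased by at least $M/4$. By Lemma B.2, the total loss has decreased by at least $M/12$.

Let $J$ index the isolated samples. For every $t\ge\tau$,
$$\sum_{i\in J}(Y_i-f_t(X_i))^2\le|J|+\frac M{48}+na^2-\frac M{12}\le|J|-\frac M{24}.$$
Each summand is at least $1-2|f_t(X_i)|$. Hence $\sum_{i\in J}|f_t(X_i)|\ge M/48$. By Lemma C.2, the Cauchy–Schwarz inequality and $|J|\le2sM$,
$$\|f_t-m\|^2\ge\frac\theta{2n}\sum_{i\in J}f_t(X_i)^2\ge\frac{\theta M}{4\cdot48^2\,sn}.\qquad∎$$

### C.3 Proof of Theorem 3.1

Proposition C.1 covers $\alpha\le\sqrt\mu/100$, and Proposition C.3 gives the assertion about densities.

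Suppose that $\alpha>\sqrt\mu/100$, and use the distribution consisting of the core alone. On the event of Lemma B.1, the initial residuals in any half-space sum to at most
$$2w\sqrt{n_0}=w\sqrt n$$
in absolute value. The factor two accounts for subtracting the sample mean.

For sufficiently small $c_0$, we have $w\sqrt n\le\sqrt\mu/100<\alpha$. The root and all of its candidate children then have score zero. The root is not split, and its value is zero. Thus $f_t=f_0$ for all $t$, and the risk is at least $a^2/4$. ∎

## D Subsampling Analysis

In this section, we prove Theorem 5.1.

For $k\ge1$, give pocket $j$ an atom at $p_j(2^{-k})$, with probability $\eta2^{-k}$ and label uniform on $\{-\sigma_k,\sigma_k\}$. We use two choices of parameters.

- For part 1, take $\sigma_k=1$ and $a^2=c_1/\log n$, where $c_1>0$ is chosen below.
- For part 2, take $\sigma_k=k$ and $a=1/16$. This distribution does not depend on $n$, and $\sum_k2^{-k}e^{k/2}<\infty$.

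By (2), it suffices to prove that $\mathbb P(\tau\le n^A)\to0$.

**The sample.** Put $\mu_k=\eta n2^{-k}$, and let
$$\mathcal K=\big\{k\in\mathbb N:\tfrac\epsilon4\log_2n\le k\le\tfrac\epsilon2\log_2n\big\}.$$
For large $n$, we have $|\mathcal K|\ge(\epsilon/4)\log n$. Moreover, $\mu_k\ge\eta n^{1-\epsilon/2}\ge\lambda$ for $k\in\mathcal K$.

By Chernoff bounds, the following hold with probability tending to one.

- For each pocket and each $k\in\mathcal K$, atom $k$ has at least $\mu_k/4$ labels of each sign.
- For each pocket and each $k\in\mathcal K$, the atoms of index at least $k$ together contain at most $3\mu_k$ samples.

Call this event $\mathcal E$. The batch samples at atoms of index at least $k$ form a prefix.

**The batches.** First suppose that batches are drawn by independent inclusion. Put
$$n_0=qn/4,\qquad w=a\sqrt{8(A+3)q^{-1}\log n}.$$
Conditions 1 and 2 of Definition A.1 hold with $\kappa=1$, for all allowed $\lambda$, except with probability $e^{-cn}$.

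For condition 3, condition as in Lemma B.1 and also on the batch indices. Hoeffding's inequality and a union bound over at most $2dn$ partial sums give a failure probability of at most $4dn^{-A-2}$. Thus each batch is regular except with probability $O(n^{-A-2})$.

**The probability of a breach.** Condition on a sample in $\mathcal E$ and on the first $t$ rounds, and suppose that $\tau\ge t$. The predictor $f_t$ is now fixed. It equals some constant $-\beta$ on the core.

At atom $k$ of a given pocket, the quantities $r_i-\beta$ take two values, which differ by $2\sigma_k$. One of them, say $v$, satisfies $|v|\ge\sigma_k$. Let $Z_k$ be the sum of $r_i-\beta$ over the batch samples at this atom.

Condition also on the inclusion indicators of the samples with the other value. Then $Z_k$ is a constant plus $v$ times a binomial variable with success probability $q$ and at least $\mu_k/4$ trials. Each point probability of this binomial is at most $C/\sqrt{\mu_k}$. Therefore, for $k\in\mathcal K$ and $z\ge0$,
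$$\mathbb P(|Z_k|\le z)\le\frac{C(1+z/\sigma_k)}{\sqrt{\mu_k}}.\tag{8}$$

If the batch is regular and the tree breaches, Lemma A.2 supplies a pocket in which
$$|Z_k|\le5n^{(1-\epsilon)/2}+24w\sqrt{\mu_k}\qquad\text{for every }k\in\mathcal K.$$
Given the sample and the earlier rounds, these events are independent across $k$. By (8), each has probability at most
$$\rho=C\Big(n^{-\epsilon/4}+\frac{a\sqrt{\log n}}{\min_{k\in\mathcal K}\sigma_k}\Big),$$
where $C$ does not depend on $a$.

In part 1, choose $c_1$ so small that $\rho\le e^{-4(A+2)/\epsilon}$ for large $n$. In part 2, the same inequality holds because $\rho\to0$. The conditional probability of a regular batch with a breach is then at most
$$s\rho^{|\mathcal K|}\le sn^{-A-2}.$$
A union bound over the rounds $t\le n^A$ gives
$$\mathbb P(\tau\le n^A)\le\mathbb P(\mathcal E^{\mathsf c})+O(n^{-2})\to0.$$

Finally, a uniform subset of size $\lfloor qn\rfloor$ is an independently sampled batch conditioned on its size. The conditioning event has probability at least $c/\sqrt n$. Each per-round probability above therefore increases by a factor of at most $C\sqrt n$, and the conclusion is unchanged. ∎

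## E Technical Lemmas and the Upper Bound

We prove Proposition 3.2 using three published results.

Say that a class *$\gamma$-shatters* points $x_1,\dots,x_N$ if there are levels $z_1,\dots,z_N$ with the following property. For each $J\subseteq\{1,\dots,N\}$, some function $f$ in the class satisfies $f(x_i)\ge z_i+\gamma$ for $i\in J$, and $f(x_i)\le z_i$ for $i\notin J$. Let $\mathrm{fat}(\gamma)$ be the largest number of points that can be $\gamma$-shattered.

1. **Discrepancy of boxes** [22]. Any $N$ points in $\mathbb R^d$ admit signs $\chi_i\in\{\pm1\}$ such that $|\sum_{x_i\in R}\chi_i|\le C_d\log^d(2N)$ for every box $R$.
2. **Entropy from shattering** [21]. For a class bounded by one, any probability measure $Q$, and $0<\gamma<1$, the logarithm of the $\gamma$-covering number in $L^2(Q)$ is at most $C\,\mathrm{fat}(c\gamma)\log(2/\gamma)$.
3. **Least squares under uniform entropy** [19, 20]. Suppose that $|Y|\le1$ and that $m$ belongs to a convex class bounded by one. If the logarithm of its $\gamma$-covering number in $L^2(Q)$ is at most $K\gamma^{-p}$ for all $Q$ and $\gamma$, where $0<p<2$, then least squares over the class has expected risk at most $C_{K,p}\,n^{-2/(2+p)}$.

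**Lemma E.1.** *For every $p>1$, the class $\mathcal F$ satisfies $\mathrm{fat}(\gamma)\le C_{d,p}\gamma^{-p}$ for $0<\gamma<1$.*

*Proof.* Suppose that $x_1,\dots,x_N$ are $\gamma$-shattered, and take the signs supplied by the first result. Integrating against the measure representing $f\in\mathcal F$ gives
$$\Big|\sum_i\chi_if(x_i)\Big|\le C_d\log^d(2N).$$
Apply the shattering property to $J=\{i:\chi_i=1\}$ and to its complement. We obtain $f,f'\in\mathcal F$ such that $\chi_i(f(x_i)-f'(x_i))\ge\gamma$ for all $i$. Summing over $i$ yields
$$\gamma N\le2C_d\log^d(2N),$$
which proves the claim. ∎

*Proof of Proposition 3.2.* The class $\mathcal F$ is convex and bounded by one. By Lemma E.1 and the second result, it satisfies the entropy condition of the third result for every $p\in(1,2)$. Choose $p$ close enough to one that $2/(2+p)\ge2/3-\epsilon$. ∎

## F Limitations

Our lower bounds are worst-case statements, and they rely on noise concentrated in small parts of the feature space. A bounded covariate density is obtained only for $d=2$ and the penalties specified in Theorem 3.1. The pockets in Proposition C.1 and Theorem 5.1 have atoms. Theorem 5.1 does not address superpolynomial numbers of rounds.

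We analyze the squared loss with exact greedy cuts. We do not treat histogram binning, column subsampling, minimum leaf sizes, positive minimum gains, or trees of depth greater than $d$.
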